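# Learning Random DNF Under Every High-Entropy Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random DNF formulas with polynomially many terms are known to be learnable in polynomial time from uniform examples. We prove that they are learnable in polynomial time, with inverse polynomial error, under *every* distribution of min-entropy $\Omega(n)$. The distribution is unknown and may be arbitrarily correlated. The formula may be monotone or not, and most of its literals may be chosen by an adversary. The error still tends to zero at min-entropy $\omega(n\log\log n/\log n)$. Lowering the requirement to $O(n/\log n)$ would be equivalent to removing it.

## 1 Introduction

Read an example from left to right, and call it *unpredictable* if many of its bits had a fair chance of coming out the other way. Which bits these are may depend on the example, and recognizing them may be computationally hard. Under any distribution of high min-entropy, almost every example is unpredictable. We show that this is all that a learner of random DNF needs.

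**Theorem (Entropy suffices, informal).** *Fix any distribution on $n$ bits that gives no point probability above $2^{-\Omega(n)}$. Almost every polynomial-size DNF of logarithmic width is learnable from random examples under this distribution in polynomial time.*

The theorem covers the uniform distribution on any set of $2^{\Omega(n)}$ points, such as an unknown code or the solutions of a constraint system. It covers Markov random fields of bounded width at any constant temperature, and any distribution whose bits are flipped independently at a constant rate. It also covers arbitrary mixtures of these.

The word "random" can be read weakly. An adversary may write the formula and choose the distribution, after which some random literals are added to each term. We call a constant-size set of the added variables a *tag* of that term.

Our algorithm tries every possible tag $Q$. Multiplying the label by the parity of $Q$ should cancel all terms except the one that carries $Q$. Under a general distribution this fails, because parities can be highly correlated. So we first solve a convex program, without looking at the labels, that gives each parity its own nonnegative weighting of the sample. These weights restore the cancellation. Because they are nonnegative, the surviving term cannot cancel itself, and its literals can be read off individually.

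### 1.1 Motivation and Past Work

Valiant [22] asked whether DNF formulas can be learned from examples drawn from an arbitrary unknown distribution. His elimination algorithm handles width $k$ in time $n^{O(k)}$. There is now strong evidence against polynomial time in the worst case [5], even at logarithmic width [23]. Statistical query algorithms fail already for monotone DNF under the uniform distribution [9].

Aizenstein and Pitt [1] proposed asking about most formulas instead. Jackson and Servedio [15] learned random monotone DNF with $n^{2-\gamma}$ terms. Sellie [19] and, independently, Jackson, Lee, Servedio and Wan [14] reached every polynomial size, and Sellie [20] removed monotonicity. All of these results assume uniform examples. They leave open whether random formulas are easy in themselves or only in combination with that distribution. Angluin, Eisenstat, Kontorovich and Reyzin [2] proved a statistical query lower bound when the distribution may be chosen after the formula. We let the distribution be chosen first, as in Karchmer's average-case model [17].

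Other work relaxes uniformity in two ways.

1. It perturbs the parameters of a structured distribution. This gives polynomial time for DNF under smoothed product distributions [16], and for juntas under smoothed Markov random fields [4].
2. It extends low-degree approximation to graphical models with suitable mixing or sampling properties [3, 8]. This gives quasi-polynomial time.

We assume neither kind of structure. To our knowledge, the best published bound for random DNF under general high-entropy distributions is Valiant's $n^{O(\log n)}$. Entropy is of no help for worst-case formulas, since one can append $n$ irrelevant uniform bits to any distribution.

From Sellie [19] we take the idea that a signed count over a small set of variables can single out a term and lead to the rest of it. Our last step is a weighted form of Valiant's elimination. The martingale products in Section 4.2 are unnormalized relatives of the Fourier bases for product distributions [10] and Bayesian networks [12]. Choosing sample weights to enforce a spectral bound is familiar from robust estimation [7]. Our contributions are the use of separate weights for each parity, which avoids learning the distribution, and an exchange argument for examples that satisfy several terms.

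A distribution $D$ has *min-entropy* at least $\beta n$ if $D(x)\le 2^{-\beta n}$ for all $x$. It is a *$\delta$-source* [18] if each bit takes each value with probability at least $\delta$, given the earlier bits. A *random DNF* has independent terms, each on a uniformly random set of $k$ variables. Its literals are all positive (*monotone*) or have uniformly random signs (*signed*). Asymptotic statements are for large $n$.

**Theorem 1.** *Fix $a,c>0$. Let $f$ be a monotone or signed random DNF with $m\le n^c$ terms of width $k$, where $a\ln n\le k\le\sqrt n$. Under any distribution $D$ chosen independently of $f$, it can be learned in polynomial time with expected error*

- *$n^{-\Omega(1)}$, if $D$ has min-entropy $\Omega(n)$;*
- *$o(1)$, if $D$ has min-entropy $\omega(n\log\log n/\log n)$;*
- *$o(1)$, if $f$ is signed and $D$ is an $n^{-o(1)}$-source.*

The next result is a smoothed analysis in the sense of Spielman and Teng [21]. It applies, for example, to the formula of a decision tree whose leaves have depth $\Theta(\log n)$. For comparison, depth-two neural networks remain hard, assuming local pseudorandom generators, after inverse polynomial perturbation of both their weights and their inputs [6].

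**Theorem 2.** *Fix $a,c,\beta>0$ and $\eta\in(0,1]$. Let $F$ be any DNF with at most $n^c$ terms, of widths between $a\ln n$ and $\sqrt n$, in which every assignment satisfies $o(\log n)$ terms. Let $D$ be any distribution of min-entropy $\beta n$, possibly depending on $F$.*

*Form $f$ by erasing each literal independently with probability $\eta$, and refilling each term with equally many random signed literals on distinct variables. Then $f$ is learnable in polynomial time with expected error at most $n^{-c}+n^{-\Omega(1)}\Pr[f(x)=1]$.*

For $\delta$-sources, a constant number of random literals per term is enough to recover the terms themselves (Theorem 4).

### 1.2 Our Model and Partly Random Functions

An adversary chooses a distribution $D$, a Boolean function $f_0$, terms $C_1,\dots,C_m$, and integers $s_j\le\sqrt n$. Then, independently for each $j$, we draw a uniformly random set $S_j$ of $s_j$ variables. Let $R_j$ be a conjunction with one literal on each variable of $S_j$. These literals are positive in the *monotone model* and have uniformly random signs in the *signed model*. The target is
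$$f=f_0\vee T_1\vee\dots\vee T_m,\qquad T_j=C_j\wedge R_j .$$
Random DNF is the case where $f_0=0$ and all $C_j$ are empty. The learner receives independent examples $(x,f(x))$ with $x\sim D$.

Define
$$p_j(x)=\Pr[T_j(x)=1],\qquad \Lambda(x)=\sum_j p_j(x).$$
A bound on $\Lambda$ plays the role of the bound on $m2^{-k}$ in [15, 19].

For $x$ in the support of $D$, let
$$q_i(x)=\Pr_{y\sim D}[\,y_i\ne x_i\mid y_1=x_1,\dots,y_{i-1}=x_{i-1}].$$
Fix $\rho,\delta\in(0,1]$ and $\lambda\ge1$. In the signed model, let $U(x)=\{i:q_i(x)\ge\delta\}$. In the monotone model, keep only those $i$ in this set for which $x_i$ is true. We call $x$ *unpredictable* if $|U(x)|\ge\rho n$. We call it *ordinary* if, in addition, $\Lambda(x)\le\lambda$ and $f_0(x)=0$.

Theorems 1 and 2 follow from a statement that holds for every $D$.

**Theorem 3.** *Let $\epsilon\in(0,1)$ and $t=\lceil100\ln(nm/\epsilon)/\ln n\rceil$. Suppose that*
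$$1400\,\lambda\ln\frac{8}{\rho\delta}\le\ln n \tag{1}$$
*and*
$$s_j\ge 32(t+\lambda)/\rho\quad\text{for all }j. \tag{2}$$
*Given only $n,m,\epsilon$, Algorithm* **Learn From Tags** *runs in time $(nm/\epsilon)^{O(1)}$ and returns a DNF $h$ with*
$$\Pr[h(x)=1,\ f(x)=0]\le\epsilon,$$
$$\Pr[x\text{ is ordinary},\ f(x)=1,\ h(x)=0]\le\epsilon+e^{-\lambda}\Pr[f(x)=1].$$

The probabilities are over the formula, the sample, and a fresh $x\sim D$. An upper bound on the number of terms may be used in place of $m$. We have not optimized the constants.

**Theorem 4.** *For fixed $c,\delta>0$ there is a constant $t_0$ with the following property. Let $D$ be a $\delta$-source, $f_0=0$, and $m\le n^c$. Suppose that $s_j\ge t_0$ and $|C_j|+s_j\le k\le c\ln n$ for all $j$. Suppose also that $\Pr_D[\Lambda(x)>\lambda_0]\le\delta^{k+1}/4$ for some $\lambda_0=o(\log n)$. Then, in polynomial time and with probability $1-o(1)$, the algorithm returns a DNF that has every satisfiable $T_j$ among its terms.*

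The setting of [19] meets these hypotheses. The output in Theorem 4 may contain additional terms, which add only inverse polynomial error.

## 2 Notation and Definitions

Variables take values in $\{-1,1\}$, with $1$ meaning true. Literals, terms and formulas are $\{0,1\}$-valued functions. We write $\ell\in T$ when the literal $\ell$ occurs in the term $T$. Let
$$G_j=f_0\vee\bigvee_{a\ne j}T_a .$$

Let $\mathcal Q$ be the family of all sets of $t$ variables, and let $\chi_Q(x)=\prod_{i\in Q}x_i$. A *tag* of $T_j$ is a set $Q\in\mathcal Q$ with $Q\subseteq S_j$. A *random tag* is chosen uniformly among these. Put
$$\Gamma=n^{t/100},\qquad \tau=\Gamma^{-16},\qquad M=\lceil\Gamma^{201}\rceil,\qquad N=\lceil6\lambda\rceil .$$
Then $nm/\epsilon\le\Gamma\le(nm/\epsilon)^2$. Condition (1) forces $n$ to be large, and we use this freely.

**Observation 5.** *We have $(\rho^2\delta/8)^{tN}\ge1/\Gamma$, $e^{3\lambda}\le\Gamma$, and $\rho n\ge2\sqrt n$. In particular, $\delta^t$ and $(\rho/4)^t$ are at least $1/\Gamma$.*

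Proof: By (1), $N\ln\frac8{\rho^2\delta}\le14\lambda\ln\frac8{\rho\delta}\le\frac{\ln n}{100}$. Also, (1) gives $3\lambda\le\frac{\ln n}{100}$ and $\rho\ge8n^{-1/1400}$. □

Let $X$ be the multiset of the $M$ sample points. It is independent of the formula. For functions on $X$, write
$$\langle u,v\rangle=\frac1M\sum_{x\in X}u(x)v(x).$$

**Definition 6.** *A family of weights $w_Q:X\to[0,1]$, for $Q\in\mathcal Q$, is* separating *if*
$$\sum_{Q\in\mathcal Q}\langle u,w_Q\chi_Q\rangle^2\le2\langle u,u\rangle\quad\text{for all }u:X\to\mathbb R. \tag{3}$$

Equivalently, the matrix with entries $w_Q(x)\chi_Q(x)$ has operator norm at most $\sqrt{2M}$. Thus the separating families form a convex set.

**Definition 7.** *For the weights $w$ computed by the algorithm and a literal $\ell$, let*
$$I_{Q,\ell}=\langle f\cdot(1-\ell),\,w_Q\chi_Q\rangle .$$
*For a tag $Q$ of $T_j$, let*
$$\phi_{j,Q,\ell}=\mathbf 1_{\rm ordinary}\cdot T_j\cdot(1-\ell)\cdot w_Q,\qquad
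\Upsilon_{j,Q,\ell}=\Big\langle\phi_{j,Q,\ell},\ \prod_{a\ne j}(1-T_a)\Big\rangle .$$

So $\Upsilon_{j,Q,\ell}$ is the weight of the ordinary examples that falsify $\ell$ and satisfy $T_j$ alone. The learner can compute $I$, but not $\Upsilon$.

Section 3 gives the algorithm, and Section 4 shows that it covers the sample. Appendix 1 derives unpredictability from entropy and examines the hypotheses. Appendix 2 completes the proofs of Theorems 1–4.

## 3 The Algorithm for Finding $f$ Using $I_{Q,\ell}$

The first stage uses only the unlabeled points. The second stage proposes one term for each possible tag.

> **Function Separating Weights**
>
> - Over all separating families $w$, maximize the average of $\min\{w_Q(x),\Gamma^{-3}\}$ over $x\in X$ and $Q\in\mathcal Q$.
> - Return a separating family whose value is within $\Gamma^{-5}$ of the maximum.

Figure 1: The first stage.

> **Algorithm Learn From Tags**
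>
> - Draw $M$ labeled examples, and let $w=$ **Separating Weights**.
> - For each $Q\in\mathcal Q$, let $H_Q$ be the conjunction of all literals $\ell$ with $|I_{Q,\ell}|\le\tau$.
> - Discard every $H_Q$ that is satisfied by a negative example.
> - Return the disjunction $h$ of the remaining terms.

Figure 2: The learning algorithm.

The first stage is a semidefinite program of size $\Gamma^{O(1)}$. The feasible weights lie in the unit cube and include every family with entries in $[0,n^{-t}]$. The ellipsoid method [11] therefore finds a feasible family of the required value in time $\Gamma^{O(1)}$. The second stage also takes time $\Gamma^{O(1)}$.

## 4 Detecting $\Upsilon_{j,Q,\ell}$ with $I_{Q,\ell}$

Subsection 4.1 shows that a typical tag of $T_j$ yields a term containing all the literals of $T_j$. The remaining subsections show that any extra literals exclude few examples. Subsections 4.1–4.3 use only (1) and $t\le s_j\le\sqrt n$. Except in Lemma 11, the points $X$ and the weights $w$ are fixed, and probabilities are over the formula and its tags.

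### 4.1 Observations about $I_{Q,\ell}$

**Lemma 8.** *Let $v$ be a fixed separating family and $Q$ a random tag of $T_j$. Let $u:X\to\mathbb R$ depend only on the other terms and on the conjunction obtained from $R_j$ by deleting the variables of $Q$. Then*
$$\mathbf E\,\langle u,v_Q\chi_Q\rangle^2\le2\Gamma^{-40}\,\mathbf E\,\langle u,u\rangle .$$

Proof: Condition on the other terms and on that conjunction. Then $Q$ is uniform among the $t$-subsets of a set of $n-s_j+t\ge n/2$ variables. Each value has probability at most
$$(2t/n)^t\le(2/\sqrt n)^t\le n^{-0.4t}=\Gamma^{-40}.$$
Now apply (3). □

**Definition 9.** *A tag $Q$ of $T_j$ is* quiet *if $|\langle G_j(1-\ell),w_Q\chi_Q\rangle|\le\tau$ for every literal $\ell$.*

**Lemma 10.** *A random tag of $T_j$ is quiet except with probability $4n\Gamma^{-8}$. If $Q$ is a quiet tag of $T_j$, then*

- *every literal of $T_j$ is in $H_Q$, so $H_Q$ is not discarded;*
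- *every $\ell\in H_Q$ has $\Upsilon_{j,Q,\ell}\le2\tau$.*

Proof: By Lemma 8, Markov's inequality, and a union bound over the literals, the probability of not being quiet is at most $2n\cdot2\Gamma^{-40}/\tau^2=4n\Gamma^{-8}$.

We have $f=G_j+T_j(1-G_j)$, and $\chi_Q$ is constant where $T_j=1$. Hence
$$I_{Q,\ell}=\langle G_j(1-\ell),w_Q\chi_Q\rangle\ \pm\ \langle T_j(1-G_j)(1-\ell),w_Q\rangle .$$
For a quiet tag, the first inner product has absolute value at most $\tau$. The second is zero if $\ell\in T_j$, and it is always at least $\Upsilon_{j,Q,\ell}$. □

### 4.2 Properties of the Weights

We compare $w$ with weights that the algorithm cannot compute:
$$w^*_Q(x)=\prod_{i\in Q}q_i(x).$$

**Lemma 11.** *The family $w^*$ is separating with probability at least $1-1/\Gamma$ over $X$.*

Proof: Put $d_i(x)=x_iq_i(x)$ and $d_Q=\prod_{i\in Q}d_i=w_Q^*\chi_Q$. If $x_i=1$ has conditional probability $p$ given the earlier bits, then $d_i$ has conditional mean $p(1-p)-(1-p)p=0$. Also $|d_i|\le1$.

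Write a multilinear polynomial in $d_1,\dots,d_i$ as $A+d_iB$, where $A$ and $B$ involve only $d_1,\dots,d_{i-1}$. Then
$$\mathbf E_D(A+d_iB)^2\le\mathbf E_DA^2+\mathbf E_DB^2 .$$
By induction, $\mathbf E_D(\sum_Q\alpha_Qd_Q)^2\le\sum_Q\alpha_Q^2$. So the Gram matrix of the $d_Q$ under $D$ has norm at most $1$.

By Hoeffding's inequality [13], every entry of the empirical Gram matrix is within $n^{-t}=\Gamma^{-100}$ of its mean, except with probability $2\Gamma^{200}e^{-\Gamma/2}\le1/\Gamma$. The matrix has at most $n^t$ rows, so its norm is then at most $2$. This is (3). □

For the rest of Section 4, assume that $w^*$ is separating.

**Definition 12.** *A pair $(x,Q)\in X\times\mathcal Q$ is* spoiled *if $Q\subseteq U(x)$ and $w_Q(x)<\Gamma^{-3}/2$.*

**Lemma 13.** *At most a $4\Gamma^{-2}$ fraction of the pairs are spoiled.*

Proof: Let $b$ be the spoiled fraction. By convexity, $w'=(1-\Gamma^{-2})w+\Gamma^{-2}w^*$ is separating. Replacing $w$ by $w'$ lowers the contribution of any pair to the objective by at most $\Gamma^{-5}$.

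A spoiled pair has $w^*_Q(x)\ge\delta^t\ge1/\Gamma$, so $w'_Q(x)\ge\Gamma^{-3}$. Its contribution rises by at least $\Gamma^{-3}/2$. Since $w$ is within $\Gamma^{-5}$ of optimal, $b\Gamma^{-3}/2-\Gamma^{-5}\le\Gamma^{-5}$. □

### 4.3 Bounding $\Upsilon_{j,Q,\ell}$

The statistic $I_{Q,\ell}$ sees $T_j$ only where no other term is satisfied. We must show that an extra literal which excludes few of those examples also excludes few examples satisfying several terms. Under the uniform distribution, one could flip bits to turn the other terms off. Here a flipped example may have probability zero. We use the tags of the other terms to make the exchange on average instead.

For a tag $P$ of $T_a$, let $T_a^P$ be the conjunction of $C_a$ with the literals of $R_a$ outside $P$. Let $\sigma_{a,P}\in\{-1,1\}$ be the value of $\chi_P$ on the assignments satisfying $R_a$. Averaging over the tags of $T_a$, define
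$$e_a=(\rho/2)^t\operatorname{avg}_P\big(\sigma_{a,P}\,T_a^P\,w_P^*\chi_P\big),$$
$$g_a=1-T_a+T_ae_a,\qquad \bar g_a=(1-T_a)(1-e_a).$$

**Observation 14.**

1. *We have $g_a-\bar g_a=e_a$ and $|e_a|\le1$.*
2. *If $T_a(x)=0$, then $g_a(x)=1$. If $T_a(x)=1$, then $g_a(x)=(\rho/2)^t\operatorname{avg}_Pw^*_P(x)$. In particular, $0\le g_a\le1$.*
3. *If $x$ is unpredictable, then $\mathbf E\,\bar g_a(x)^2\le1+3p_a(x)$.*

Proof: The first two parts follow from the definitions. For the third, note that $\bar g_a^2\le1+3|e_a|$. So it suffices to show that $(\rho/2)^t\Pr[T_a^P(x)=1]\le p_a(x)$ for a random tag $P$.

Draw the $t$ literals on $P$ last. In the signed model, each is true at $x$ with probability $1/2$. In the monotone model, $x$ has at least $\rho n$ true bits, so each is true with conditional probability at least $(\rho n-\sqrt n)/n\ge\rho/2$. □

**Lemma 15 (Exchange).** *Condition on $R_j$ and on a tag $Q$ of $T_j$. For every literal $\ell$,*
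$$\mathbf E\Big[\mathbf 1\{\Upsilon_{j,Q,\ell}\le2\tau\}\cdot\Big\langle\phi_{j,Q,\ell},\prod_{a\ne j}g_a\Big\rangle\Big]\le2\Gamma^{-7}.$$

Proof: Write $\phi$ and $\Upsilon$ without subscripts, and let all sums and products omit the index $j$. The function $\phi$ is fixed, takes values in $[0,1]$, and is supported on ordinary points. At such a point, independence and Observation 14 give
$$\mathbf E\prod_{a\in J}\bar g_a(x)^2\le e^{3\lambda}\le\Gamma\quad\text{for every set }J\text{ of indices}. \tag{4}$$

Replacing the factors one at a time, we get
$$\Big\langle\phi,\prod_a g_a\Big\rangle=\Big\langle\phi,\prod_a\bar g_a\Big\rangle+\sum_a\langle\Phi_a,e_a\rangle,\qquad
\Phi_a=\phi\prod_{b<a}\bar g_b\prod_{b>a}g_b . \tag{5}$$

Consider the first summand. The product $\prod_a\bar g_a$ vanishes wherever one of the other terms is satisfied. By Cauchy–Schwarz,
$$\Big\langle\phi,\prod_a\bar g_a\Big\rangle\le\sqrt\Upsilon\,\Big\langle\phi,\prod_a\bar g_a^2\Big\rangle^{1/2}.$$
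By (4), this summand contributes at most $\sqrt{2\tau\Gamma}\le\Gamma^{-7}$ to the expectation in the lemma.

For the other summands, note that $\Phi_a$ does not depend on $T_a$, and that $\mathbf E\langle\Phi_a,\Phi_a\rangle\le\Gamma$ by (4). Apply Lemma 8 to the term $T_a$, the family $w^*$, and $u=\Phi_aT_a^P$. For a random tag $P$, it gives
$$\mathbf E|\langle\Phi_a,e_a\rangle|\le\mathbf E\big|\langle\Phi_aT_a^P,w_P^*\chi_P\rangle\big|\le\sqrt{2\Gamma^{-39}} .$$
Since $m\le\Gamma$, these summands contribute at most $\Gamma^{-7}$ in total. □

### 4.4 Covering the Positive Examples

From here on we also use (2).

**Definition 16.** *A point $x$ is* tame *if it satisfies at most $N$ of the terms $T_a$, and $|S_a\cap U(x)|\ge\rho s_a/2$ for each term that it satisfies.*

**Lemma 17.** *For every ordinary $x$, $\Pr[x\text{ is not tame}]\le e^{-\lambda}\Pr[f(x)=1]$.*

Proof: Condition on $T_a(x)=1$. Then $S_a$ is a uniform $s_a$-subset of all the variables in the signed model, and of the variables true at $x$ in the monotone model. In both cases $|S_a\cap U(x)|$ is hypergeometric with mean at least $\rho s_a$. The Chernoff bound holds for sampling without replacement [13]. So the intersection is smaller than $\rho s_a/2$ with probability at most $e^{-\rho s_a/8}\le e^{-4\lambda}$.

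The number $Z$ of other terms satisfied by $x$ has $\mathbf E\,2^Z\le e^\lambda$. Thus $\Pr[Z\ge N]\le e^\lambda2^{-6\lambda}\le e^{-3\lambda}$.

Summing over $a$, the point fails to be tame with probability at most $2e^{-3\lambda}\Lambda(x)$. Finally,
$$\Pr[f(x)=1]\ge1-e^{-\Lambda(x)}\ge\frac{\Lambda(x)}{1+\lambda},$$
and $2(1+\lambda)e^{-2\lambda}\le1$. □

Call $x$ *missed* if it is ordinary and tame, $f(x)=1$, and $h(x)=0$.

**Theorem 18.** *The expected fraction of missed points in $X$ is at most $16\epsilon/n$.*

Proof: Let $x\in X$ be missed, and choose $j$ with $T_j(x)=1$. By (2), $t\le\rho s_a/4$ for all $a$. So for each term satisfied by $x$, the fraction of its tags inside $U(x)$ is at least
$$\Big(\frac{\rho s_a/2-t}{s_a}\Big)^t\ge(\rho/4)^t\ge1/\Gamma .$$
Observations 14 and 5 now give
$$\prod_{a\ne j}g_a(x)\ge(\rho^2\delta/8)^{tN}\ge1/\Gamma .$$

Let $Q\subseteq U(x)$ be a quiet tag of $T_j$ such that $(x,Q)$ is not spoiled. By Lemma 10, $H_Q$ is a term of $h$. Since $h(x)=0$, some $\ell\in H_Q$ is false at $x$. This literal has $\Upsilon_{j,Q,\ell}\le2\tau$ and $\phi_{j,Q,\ell}(x)\ge\Gamma^{-3}/2$.

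Consequently, for every tag $Q\subseteq U(x)$ of $T_j$, the following quantity is at least $1$:
$$B_{j,Q}(x)=\mathbf 1\{(x,Q)\text{ spoiled}\}+\mathbf 1\{Q\text{ not quiet}\}+2\Gamma^4\sum_\ell\mathbf 1\{\Upsilon_{j,Q,\ell}\le2\tau\}\,\phi_{j,Q,\ell}(x)\prod_{a\ne j}g_a(x).$$
This quantity is always nonnegative. Hence, for all $x\in X$,
$$\mathbf 1\{x\text{ is missed}\}\le\Gamma\sum_j\operatorname{avg}_QB_{j,Q}(x),$$
where the average is over the tags of $T_j$.

Average over $X$ and take expectations. A random tag of $T_j$ is uniformly distributed on $\mathcal Q$. So Lemmas 13, 10 and 15 bound the result by
$$m\Gamma\big(4\Gamma^{-2}+4n\Gamma^{-8}+2\Gamma^4\cdot2n\cdot2\Gamma^{-7}\big)\le\frac{16m}{\Gamma}\le\frac{16\epsilon}{n}.\qquad\square$$

## 5 Future Work

We have not shown that random DNF is learnable in polynomial time under every fixed distribution. Proposition 20 shows that, apart from a $\log\log n$ factor, a better entropy bound would settle that question for signed formulas of bounded density. It would also be useful to reduce the degree of our polynomial, and to treat random decision trees, whose terms are not independent.

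## APPENDIX 1

### A Proving High-Entropy Examples Are Unpredictable

**Lemma 19.** *Let $D$ have min-entropy at least $\beta n$. Put $\delta=\beta^2/100$ and $\rho=\beta/(10\ln(10/\beta))$. In both models, $x\sim D$ is unpredictable except with probability $e^{-\beta n/10}$.*

Proof: It suffices to treat the monotone model, where $U(x)$ is smaller. Define
$$Z_i=(1-q_i(x))^{-1/2}\,(\beta/10)^{\mathbf 1\{i\in U(x)\}}.$$
Condition on the earlier bits, and let $p$ be the probability that $x_i=1$. If $1-p\ge\delta$, the conditional mean of $Z_i$ is $(\beta/10)\sqrt p+\sqrt{1-p}$. Otherwise it is $\sqrt p+\sqrt{1-p}\le1+\sqrt\delta$. In both cases it is at most $1+\beta/10$. Multiplying over $i$,
$$\mathbf E\big[D(x)^{-1/2}(\beta/10)^{|U(x)|}\big]\le e^{\beta n/10}.$$
Since $D(x)^{-1/2}\ge2^{\beta n/2}$, Markov's inequality gives
$$\Pr[|U(x)|<\rho n]\le e^{\beta n/10}\,2^{-\beta n/2}\,(10/\beta)^{\rho n}\le e^{-\beta n/10}.\qquad\square$$

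### B The Role of the Hypotheses

**Proposition 20.** *Consider signed random DNF of width $k=\Theta(\log n)$ with $O(2^k)$ terms, and fix $a>0$. Suppose that these formulas are learnable in polynomial time, to each constant expected error, under all distributions of min-entropy $an/k$. Then the same holds under all distributions.*

Proof: Let the target $f$ have $m$ terms. Append $b=\lceil2an/k\rceil$ uniform bits to every example. For large $n$, the new distribution has min-entropy at least $a(n+b)/k$. A random term on all $n+b$ variables avoids the new ones with probability $\pi=e^{-2a}+o(1)$.

Draw a random formula on the $n+b$ variables with $m'=\lceil2(m+2^k)/\pi\rceil$ terms. With probability $1-o(1)$, at least $m$ of them avoid the new variables. In that case, replace the first $m$ such terms by the terms of $f$. This does not change the distribution of the formula. The result is $f\vee g$ with $g$ known, so we can label its examples and learn it to error $\epsilon'$.

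At every point, $g=0$ with probability at least $(1-2^{-k})^{m'}\ge\kappa$, for a constant $\kappa>0$. Repeat the construction $r$ times. To classify a point, append random bits and use the hypothesis from the first repetition whose $g$ is false there. The expected error is at most $(1-\kappa)^r+r\epsilon'+o(1)$, which can be made smaller than any positive constant. □

When the $C_j$ are adversarial, dropping either restriction on ordinary points would solve a worst-case problem.

- *The bound on $\Lambda$.* Take any DNF $F$ and any distribution, and append $n$ uniform bits. In the signed model with $s_j=s=O(\log n)$, repeat each term $n2^s$ times. Then $\Pr[f(x)\ne F(x)]\le e^{-n}$ at every point.
- *Unpredictability.* Take the formula $F$ of any decision tree, so that $\Lambda\le1$, and any distribution. Append a sufficiently large polynomial number of variables that are always true. In the monotone model, with high probability all random literals fall on these variables. Then $f=F$ on the support.

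## APPENDIX 2

### A From the Sample to the Distribution

**Proof of Theorem 3:** The running time was bounded in Section 3. There are at most $(4^n+1)^{n^t}$ formulas with at most $n^t$ terms. Fix the target. For each such formula $h$, consider the two events "$h(x)=1$ and $f(x)=0$" and "$x$ is missed".

We have $M\ge\Gamma^{201}$, while $n^{t+1}/\epsilon^2\le\Gamma^{102}$. By Hoeffding's inequality and a union bound, all these events have sample frequency within $\epsilon/8$ of their probability, except with probability $\epsilon/8$.

The output has no false positives on the sample. This proves the first inequality.

By Lemma 11 and Theorem 18, a fresh point is missed with probability at most
$$\frac\epsilon8+\frac\epsilon8+\frac1\Gamma+\frac{16\epsilon}n\le\epsilon .$$
Lemma 17 accounts for the ordinary points that are not tame. This proves the second inequality. □

### B Learning Random and Smoothed DNF

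**Proof of Theorem 1:** Take $\epsilon=1/n$, so that $t=O(1)$. The learner can compute $\Lambda$. It equals $m2^{-k}$ in the signed model. In the monotone model it equals $m\binom uk/\binom nk$ at a point with $u$ true bits.

Predict $1$ if $h(x)=1$ or $\Lambda(x)>\lambda$. Where $\Lambda(x)>\lambda$, we have $\Pr[f(x)=0]\le e^{-\lambda}$. So whenever (1) and (2) hold, Theorem 3 bounds the expected error by
$$2/n+2e^{-\lambda}+\Pr[x\text{ is not unpredictable}].$$

Suppose that $D$ has min-entropy $\beta n$, and take $\rho,\delta$ from Lemma 19. The last summand is then at most $e^{-\beta n/10}$.

- If $\beta$ is constant, (1) and (2) hold with $\lambda=\gamma\ln n$ for a small constant $\gamma>0$.
- If $\beta=\omega(\log\log n/\log n)$, then $\rho k\to\infty$ and $\ln\frac8{\rho\delta}=O(\log\log n)$. Both conditions hold for some $\lambda\to\infty$.

For a signed formula and a $\delta$-source with $\delta=n^{-o(1)}$, every point is unpredictable with $\rho=1$. Again both conditions hold for some $\lambda\to\infty$. □

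**Proof of Theorem 2:** Let $\lambda_0=o(\log n)$ bound the number of terms of $F$ that an assignment satisfies. Let $\bar\Lambda(x)$ be the expected number of terms of $f$ satisfied by $x$. This is also the expected number of terms of $F$ satisfied after each bit of $x$ is replaced by a uniform bit with probability $\eta$. Hence $\bar\Lambda(x)\le\lambda_0$. As in Lemma 17,
$$\bar\Lambda(x)\le(1+\lambda_0)\Pr[f(x)=1]. \tag{6}$$

Condition on the erasures. Let $f_0$ be the disjunction of the refilled terms that had fewer than $\eta a\ln n/4$ erasures, and condition on these terms as well. What remains is an instance of the signed model. Apply Theorem 3 with $\epsilon=n^{-c}/3$, with $\rho,\delta$ from Lemma 19, and with $\lambda=\gamma\ln n$ for a small constant $\gamma>0$.

It remains to bound the probability that $x$ is positive and not ordinary. Unpredictability fails with probability at most $e^{-\beta n/10}$.

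Given that a refilled term is true at $x$, its literals were erased independently, each with probability at least $\eta/2$. By the Chernoff bound,
$$\Pr[f_0(x)=1]\le\bar\Lambda(x)\,n^{-\eta a/16}.$$

As a function of the erasures, $\Lambda(x)$ is a sum of independent variables in $[0,1]$ with total mean at most $\lambda_0$. Condition on one term being true at $x$. The sum $Z$ of the other summands has $\mathbf E\,2^Z\le e^{\lambda_0}$. Therefore
$$\Pr[f(x)=1,\ \Lambda(x)>\lambda]\le\bar\Lambda(x)\,e^{\lambda_0}2^{1-\lambda}.$$
By (6), the last two bounds are both $n^{-\Omega(1)}\Pr[f(x)=1]$. □

### C Finding All the Terms

**Proof of Theorem 4:** Put $\mu=\delta^{k+1}/2$ and $\epsilon=\mu/n$. Then $1/\epsilon$ is polynomial in $n$, and $t$ is at most a constant $t_0$. Take $\rho=\delta/2$, and let $\lambda=\Theta(\log n)$ give equality in (1). Subsections 4.1–4.3 apply.

By the Chernoff bound, $x\sim D$ has at least $\rho n$ true bits, except with probability $e^{-\delta n/8}$. Call $x$ *light* if it has that many true bits and $\Lambda(x)\le\lambda_0$. Light points are ordinary.

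Every satisfiable conjunction of at most $k+1$ literals has probability at least $\delta^{k+1}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each such conjunction is satisfied by at least $\mu M$ light sample points. Fix a sample with this property for which $w^*$ is separating.

Choose a random tag $Q_j$ of each $T_j$. By Lemmas 10 and 13, except with probability
$$m\big(4n\Gamma^{-8}+16\Gamma^{-2}/\mu\big)=o(1),$$
every $Q_j$ is quiet and is spoiled on at most $\mu M/4$ sample points.

Consider a satisfiable $T_j$ and a literal $\ell\notin T_j$. Let $Y$ consist of the light sample points with $T_j=1$ and $\ell=0$, so that $|Y|\ge\mu M$. A light point satisfies $N$ or more of the other terms with probability at most $\lambda_0^N/N!=n^{-\omega(1)}$. By Markov's inequality and a union bound, with probability $1-o(1)$ this happens on at most a quarter of $Y$, for all pairs $(j,\ell)$ at once.

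Since $D$ is a $\delta$-source, $T_a(x)=1$ implies $S_a\subseteq U(x)$, and hence $g_a(x)\ge(\rho\delta/2)^t$. Thus at least half of the points of $Y$ have both $w_{Q_j}(x)\ge\Gamma^{-3}/2$ and $\prod_{a\ne j}g_a(x)\ge1/\Gamma$. It follows that
$$\Big\langle\phi_{j,Q_j,\ell},\prod_{a\ne j}g_a\Big\rangle\ge\frac{\mu}{4\Gamma^4}\ge\Gamma^{-5}.$$
By Lemma 15, this inequality and $\Upsilon_{j,Q_j,\ell}\le2\tau$ hold together with probability at most $2\Gamma^{-2}$. The sum over all pairs $(j,\ell)$ is at most $4nm\Gamma^{-2}=o(1)$.

So with probability $1-o(1)$, we have $\Upsilon_{j,Q_j,\ell}>2\tau$ for every satisfiable $T_j$ and every $\ell\notin T_j$. By Lemma 10, $H_{Q_j}$ then consists of exactly the literals of $T_j$, and it appears in the output. □
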